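# Limit points of the redistributed proximal bundle algorithm: semismooth functions and unbounded convexification parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**
The known convergence theorems for the redistributed proximal bundle algorithm beyond lower-$C^2$ functions assume that its convexification parameters stay bounded. We study the algorithm without this assumption, for a locally Lipschitz function with a bounded level set and an exact subgradient oracle. Suppose that the proximal parameters stay between two positive constants, that the convexification parameter is at most an affine function of its least admissible value, and that cuts with a strongly negative linearization error are deleted after serious steps. We then bound the stationarity residual of every limit point by a semismoothness defect at that point. In particular, all limit points are Clarke stationary when the function is semismooth, although no line search is used. For arbitrary locally Lipschitz functions we also show that suitably balanced parameters may grow linearly. Examples show that neither the deletion of cuts nor the defect term can be dropped.

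**Keywords** Proximal bundle method · Nonconvex optimization · Semismooth function · Convexification parameter · Global convergence

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz. At any point, an oracle returns the value of $f$ and one Clarke subgradient, which we cannot choose.

Bundle methods go back to Lemaréchal [13]. Their classical nonconvex versions [10,17] treat semismooth functions, and need only a condition along rays, but they run an inner line search to find each new cut. The deterministic method of [12] relies on bisection for the same purpose. Gradient sampling [11] and direct search with a covering step [1] reach other classes of functions by sampling around the iterate.

Bundle methods that call the oracle only at the solutions of their subproblems have needed more structure. The methods of [14,15] are designed for weakly convex functions. The downshifting technique [18] converges when $f$ is lower-$C^1$ or upper-$C^1$ at each point [4], which already excludes $|x_1|-|x_2|$.

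The redistributed method of Hare and Sagastizábal [5] also works without a line search. It models $f+\frac{\eta_k}{2}\|\cdot-x^l\|^2$, where $x^l$ is the current serious iterate and the convexification parameter $\eta_k$ is computed from the bundle. For lower-$C^2$ functions $\eta_k$ stays bounded. The extensions to lower-$C^1$ functions [6] and to regular functions [7,8] *assume* that it does. Under the same assumption, Hoseini Monjezi and Nobakhtian [9] obtain stationarity of the limit points for every locally Lipschitz function. This assumption concerns the output of the algorithm, and it can fail for a semialgebraic function of one variable (Example 3).

In this paper we keep the model, the subproblem and the descent test of [9], and we let $\eta_k$ be unbounded. Assume that the trial points and the proximal parameters are bounded, and that $\eta_k\le\Gamma\hat\eta_k+\eta_0$, where $\hat\eta_k$ is the least parameter that makes the linearization errors nonnegative. We prove the estimate

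$$\operatorname{dist}(0,\partial f(\bar x))^2\le(4\Gamma+2)\,L(\bar x)\,\rho(\bar x),$$

where $L(\bar x)$ is the local Lipschitz constant and $\rho(\bar x)$ is a one-sided semismoothness defect. It holds in two cases.

(I) There are finitely many serious steps and $\bar x$ is the last serious iterate.

(II) There are infinitely many serious steps, $\bar x$ is an accumulation point, and the cuts inherited from earlier serious iterates satisfy a mild condition. The user can always enforce this condition by deleting cuts after serious steps.

The defect vanishes under the hypotheses of [9], so the convergence theorems of that paper are special cases. It also vanishes whenever $f$ is semismooth at $\bar x$. Thus, with the deletion rule, the limit points are stationary for lower-$C^1$, upper-$C^1$, difference-of-convex, piecewise smooth and semialgebraic locally Lipschitz functions, and $\eta_k$ need not be bounded. We know of no earlier result of this generality for a bundle method without line search or sampling. A further theorem covers all locally Lipschitz functions. If the parameters are balanced and of the order of a nondecreasing sequence $H_k$, then boundedness can be replaced by $\sum_k1/H_k=\infty$.

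The main step is to show that, near a nonstationary point with a small defect, null steps cannot push $\eta_k$ above a certain level. Using a semismooth expansion at the limit point, rather than at the current iterate, is an idea familiar from the subgradient theory built on Norkin's work [20]. Approximate stationarity of a bundle method under an approximate convexity condition was studied by Noll [19].

We write $\bar B_r(x)$ for the closed Euclidean ball, $[t]_+=\max\{t,0\}$, and $\partial f$ for the Clarke subdifferential. This map is locally bounded and upper semicontinuous, with nonempty compact convex values [3]. A point $x$ is stationary if $0\in\partial f(x)$. We put $L(x):=\max\{\|\xi\|:\xi\in\partial f(x)\}$.

The function $f$ is semismooth at $x$ [16] if $\langle\xi_i,d\rangle$ converges whenever $t_i\downarrow0$, $d_i\to d$ and $\xi_i\in\partial f(x+t_id_i)$. The limit is then the directional derivative $f'(x;d)$. Since $f$ is Lipschitz near $x$ and the unit sphere is compact, it follows that

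$$f(y)-f(x)-\langle\xi,y-x\rangle=o(\|y-x\|)\qquad\text{as }y\to x,\ \xi\in\partial f(y).\tag{2}$$

The classes of functions listed above are semismooth; see [16] and, for semialgebraic functions, [2].

Section 2 contains the algorithm and its analysis. Section 3 gives examples that mark the limits of the results.

## 2 The proximal bundle algorithm

We count iterations by $k$ and serious iterates by $l$. The iterations performed while $x^l$ is the latest serious iterate form *run* $l$. At iteration $k$ of this run, the bundle consists of points $y_j$ and subgradients $\xi_j\in\partial f(y_j)$, $j\in\mathcal L_k$. One of these points is $x^l$, and we denote its subgradient by $\xi^l$. Omitting the index $l$, we set

$$d_j:=y_j-x^l,\qquad e_j:=f(x^l)-f(y_j)+\langle\xi_j,d_j\rangle,\qquad \hat\eta_k:=\max_{j\in\mathcal L_k,\ d_j\ne0}\frac{[-2e_j]_+}{\|d_j\|^2},$$

where an empty maximum is $0$. The value of $\hat\eta_k$ at the first iteration of run $l$ is denoted by $\hat\eta^l$. For a fixed $\omega>0$ we require

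$$\eta_k\ge\hat\eta_k+\omega.\tag{3}$$

The rule $\eta_k\ge\max\{\hat\eta_k,\omega\}+\omega$ of [9] implies (3). Written as a function of the step $d=y-x^l$, with the constant $f(x^l)$ removed, the model is

$$M_k(d):=\max_{j\in\mathcal L_k}\{-c_j+\langle\xi_j+\eta_kd_j,d\rangle\},\qquad c_j:=e_j+\tfrac{\eta_k}{2}\|d_j\|^2 .\tag{4}$$

We call the affine functions in (4) cuts. The definition of $\hat\eta_k$ gives

$$c_j\ge\tfrac12(\eta_k-\hat\eta_k)\|d_j\|^2\ge\tfrac\omega2\|d_j\|^2.\tag{5}$$

The cut of $x^l$ is $\langle\xi^l,d\rangle$, so $M_k(0)=0$. For a proximal parameter $\mu_k>0$, the step, the trial point and the predicted decrease are

$$s_k:=\operatorname*{argmin}_d\Big\{M_k(d)+\tfrac{\mu_k}{2}\|d\|^2\Big\},\qquad y_{k+1}:=x^l+s_k,\qquad v_k:=-M_k(s_k).\tag{6}$$

Our $v_k$ is nonnegative and corresponds to $-v_{k+1}$ in [9].

**Algorithm 1**

1. *Initialization.* Choose $m_L\in(0,1)$, $\omega>0$ and $y_1\in\mathbb R^n$. Call the oracle at $y_1$, and set $x^1=y_1$, $\mathcal L_1=\{1\}$, $k=l=1$.
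2. *Trial point.* Choose $\eta_k$ satisfying (3) and $\mu_k>0$, and compute (6). If $v_k=0$, stop. Otherwise call the oracle at $y_{k+1}$.
3. *Null step.* If $f(y_{k+1})>f(x^l)-m_Lv_k$, set $\mathcal L_{k+1}=\mathcal L_k\cup\{k+1\}$.
4. *Serious step.* Otherwise set $x^{l+1}=y_{k+1}$, choose $\mathcal L_{k+1}\subseteq\mathcal L_k\cup\{k+1\}$ containing $k+1$, and increase $l$ by one.
5. *Loop.* Increase $k$ by one and return to Step 2.

The algorithm of [9], with zero stopping tolerance, is the case in which Step 4 keeps all indices. We shall also consider the following choice, with an arbitrary constant $\eta_{\max}\ge0$.

**(D)** In Step 4, every index with $e_j<-\frac{\eta_{\max}}{2}\|d_j\|^2$ at the new serious iterate is deleted.

This rule needs no oracle call and ensures $\hat\eta^l\le\eta_{\max}$ for all $l$. It does not limit $\eta_k$ during null steps. If $f+\frac{\eta_{\max}}2\|\cdot\|^2$ is convex, it deletes nothing.

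We use two assumptions.

**(A1)** The sequence $\{y_k\}$ is bounded.

**(A2)** There are constants $\Gamma\ge1$, $\eta_0$ and $\bar\mu$ such that $\eta_k\le\Gamma\hat\eta_k+\eta_0$ and $\mu_k\le\bar\mu$ for all $k$.

**Remark 1** Assumption (A1) is also made in [9], in the construction of the upper envelope model. By Lemma 1 (i) below, it holds if the level set $\{x:f(x)\le f(x^1)\}$ is bounded and $\inf_k\mu_k>0$. Assumption (A2) only restricts the choices of the user. The implementation in [9] takes $\eta_k=\max\{\hat\eta_k,\omega\}+\omega$ and $\mu_k=1$, so it satisfies (A2) with $\Gamma=1$ and $\eta_0=2\omega$.

Under (A1), let $G$ be a Lipschitz constant of $f$ on an open ball that contains the closure of $\{y_k\}$. Then $\|\xi_j\|\le G$ and $|e_j|\le2G\|d_j\|$.

We define the *defect* at a point $\bar x$ by

$$\rho(\bar x):=\lim_{r\downarrow0}\ \sup_{j:\ 0<\|y_j-\bar x\|\le r}\frac{[f(y_j)-f(\bar x)-\langle\xi_j,y_j-\bar x\rangle]_+}{\|y_j-\bar x\|},\tag{7}$$

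where $j$ ranges over all oracle calls and an empty supremum is $0$. By (2), $\rho(\bar x)=0$ if $f$ is semismooth at $\bar x$, whatever points the algorithm generates. Our aim is the inequality

$$\operatorname{dist}(0,\partial f(\bar x))^2\le(4\Gamma+2)\,L(\bar x)\,\rho(\bar x).\tag{8}$$

We begin with standard cutting plane estimates.

**Lemma 1** *At iteration $k$ of run $l$ the following hold, where (iii) and (iv) assume (A1).*

(i) $\mu_k\|s_k\|^2\le v_k\le\|\xi^l\|\,\|s_k\|$.

(ii) $v_k\ge-M_k(d)-\frac{\mu_k}{2}\|d\|^2$ *for all* $d$.

(iii) *If $i<k$ is an iteration of the same run, then*

$$v_k\le m_Lv_i+(G+\eta_k\|s_i\|)\,\|s_k-s_i\|.$$

(iv) *If the run is infinite and $\eta_k$ is bounded along it, then $v_k\to0$.*

*Proof* Optimality in (6) gives $-\mu_ks_k\in\partial M_k(s_k)$, so $0=M_k(0)\ge-v_k+\mu_k\|s_k\|^2$. The cut of $x^l$ gives $-v_k\ge\langle\xi^l,s_k\rangle$. This proves (i), and (ii) is immediate from (6).

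For (iii), the cut of $y_{i+1}=x^l+s_i$ at iteration $k$ can be written as

$$d\mapsto f(y_{i+1})-f(x^l)+\tfrac{\eta_k}{2}\|s_i\|^2+\langle\xi_{i+1}+\eta_ks_i,\,d-s_i\rangle .$$

Its value at $s_k$ is at most $-v_k$. Since iteration $i$ was a null step, $f(y_{i+1})-f(x^l)>-m_Lv_i$, and (iii) follows.

Finally, the pairs $(s_k,v_k)$ are bounded by (A1) and (i). If a subsequence tends to $(s,v)$, then (iii), applied to its consecutive terms, gives $v\le m_Lv$. Hence $v=0$. □

The next lemma bounds the predicted decrease near any nonstationary point.

**Lemma 2** *Assume (A1), and let $0<\sigma<\operatorname{dist}(0,\partial f(\bar x))$. There is a unit vector $u$ such that, for every sufficiently small $r>0$,*

$$\langle\xi,u\rangle\le-\sigma\qquad\text{for all }y\in\bar B_{2r}(\bar x),\ \xi\in\partial f(y).\tag{9}$$

*For such an $r$, put $A:=(G+\sigma)/r$. If $x^l\in\bar B_r(\bar x)$, then every iteration of run $l$ satisfies*

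$$v_k\ge\frac{\sigma^2}{2}\left(\mu_k+\frac{(\eta_k+A)^2}{\eta_k-\hat\eta_k}\right)^{-1}.\tag{10}$$

*Proof* Let $p$ be the shortest element of $\partial f(\bar x)$ and $u=-p/\|p\|$. Then $\langle\xi,u\rangle\le-\|p\|<-\sigma$ on $\partial f(\bar x)$, and upper semicontinuity gives (9).

Every $j\in\mathcal L_k$ satisfies $\langle\xi_j,u\rangle\le-\sigma+A\|d_j\|$. This follows from (9) if $\|d_j\|\le r$, and from $\|\xi_j\|\le G$ otherwise. Put $\beta=\eta_k-\hat\eta_k$. By (5), for $t>0$,

$$M_k(tu)\le-t\sigma+\max_{\tau\ge0}\Big\{t(\eta_k+A)\tau-\tfrac\beta2\tau^2\Big\}=-t\sigma+\frac{t^2(\eta_k+A)^2}{2\beta}.$$

Now apply Lemma 1 (ii) and optimize over $t$. □

When $\eta_k-\hat\eta_k=\omega$, the bound (10) is only of order $\eta_k^{-2}$. A small defect improves it to order $\eta_k^{-1}$. The next trial point is then too far from $x^l$ to force a larger convexification parameter. This is the content of the main lemma.

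**Lemma 3** *Assume (A1) and (A2), and let $\bar x$ be a point at which (8) fails. Then there is $\kappa>0$ with the following property. If*

$$f(x^l)\ge f(\bar x)\qquad\text{and}\qquad(1+\hat\eta^l)\,\|x^l-\bar x\|\le\kappa,$$

*then run $l$ ends with a serious step, and $f(x^{l+1})<f(\bar x)$.*

*Proof* We first fix the constants. Since (8) fails, we can choose $0<\sigma<\operatorname{dist}(0,\partial f(\bar x))$, $L>L(\bar x)$ and $\rho>\rho(\bar x)$ with $\sigma^2>(4\Gamma+2)L\rho$. As $\sigma<L$, we have

$$b:=\tfrac12\sigma(\sigma-2\rho)>2\Gamma L\rho .$$

In particular $\rho<\sigma/2<L$. Choose $a$ with $2\Gamma L\rho<a<b$, and then $\gamma>0$ so small that

$$4L\gamma\le b-a,\qquad L\gamma<m_La,\qquad q:=\frac{2L\rho}{a}+\frac{4L^3\gamma}{a^2}<\frac1\Gamma .\tag{11}$$

Take $u$ from Lemma 2. Choose $r>0$ so that (9) holds, all subgradients on $\bar B_{2r}(\bar x)$ have norm at most $L$, and

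$$f(y_j)-f(\bar x)-\langle\xi_j,y_j-\bar x\rangle\le\rho\|y_j-\bar x\|\qquad\text{whenever }y_j\in\bar B_{2r}(\bar x).\tag{12}$$

Choose $\eta_*$ so large that, for all $\eta\ge\eta_*$ and $\tau\ge r$,

$$\frac{\bar\mu\sigma^2}{\eta}\le b-a,\qquad(2G+\sigma)\tau-\frac\eta2\tau^2+\frac{\sigma G}{\eta}\le-\frac b\eta .\tag{13}$$

By (10) and (3), there is $v_*>0$ such that $v_k\ge v_*$ whenever the current serious iterate lies in $\bar B_r(\bar x)$ and $\eta_k\le\eta_*$. Finally, put

$$H_0:=\max\Big\{\frac a{v_*},\ \frac\gamma r,\ \frac{4G}{qr},\ \frac{\eta_0}{1-\Gamma q}\Big\},\qquad\kappa:=\frac{\gamma}{\max\{H_0,1/q\}} .$$

Let $x^l$ satisfy the hypotheses, and set $\varepsilon:=\|x^l-\bar x\|$ and $H:=\max\{H_0,\hat\eta^l/q\}$. Then $\varepsilon\le\gamma/H\le r$ and $\hat\eta^l\le qH$. For any oracle point with $\|d_j\|\le r$, the inequalities (12) and $f(x^l)\ge f(\bar x)$ give

$$-e_j\le\rho\|y_j-\bar x\|+\langle\xi_j,x^l-\bar x\rangle\le\rho\|d_j\|+2L\varepsilon .\tag{14}$$

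*Step 1: in run $l$, if $\eta_k\le H$ then $v_k\ge a/H$.* If $\eta_k\le\eta_*$, then $v_k\ge v_*\ge a/H$. Otherwise write $\eta=\eta_k$, put $t=(\sigma-\rho)/\eta$, and evaluate each cut at $tu$. Let $\tau=\|d_j\|$. If $\tau\le r$, then (9) and (14) bound the value of cut $j$ by

$$2L\varepsilon+\rho\tau-\frac\eta2\tau^2-t\sigma+(\sigma-\rho)\tau\ \le\ 2L\varepsilon+\frac{\sigma^2}{2\eta}-\frac{\sigma(\sigma-\rho)}{\eta}\ =\ 2L\varepsilon-\frac b\eta .$$

If $\tau>r$, its value is at most $2G\tau-\frac\eta2\tau^2+tG+\sigma\tau$, which is at most $-b/\eta$ by (13). Hence $M_k(tu)\le2L\varepsilon-b/\eta$. Lemma 1 (ii), (13) and (11) now yield

$$v_k\ge\frac b\eta-2L\varepsilon-\frac{\bar\mu\sigma^2}{2\eta^2}\ge\frac{a+b}{2\eta}-\frac{2L\gamma}{H}\ge\frac aH .$$

*Step 2: $\hat\eta_k\le qH$ and $\eta_k\le H$ throughout run $l$.* The first inequality holds at the start of the run. Suppose that it holds at iteration $k$. By (A2), $\eta_k\le\Gamma qH+\eta_0\le H$. Step 1 and Lemma 1 (i) then give $\|s_k\|\ge a/(LH)$.

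If the step is null, the only new bundle point has $d_{k+1}=s_k$. When $\|s_k\|\le r$, (14) gives

$$\frac{-2e_{k+1}}{\|s_k\|^2}\le\frac{2\rho}{\|s_k\|}+\frac{4L\varepsilon}{\|s_k\|^2}\le\Big(\frac{2L\rho}{a}+\frac{4L^3\gamma}{a^2}\Big)H=qH .$$

When $\|s_k\|>r$, the same quotient is at most $4G/r\le qH$. Thus $\hat\eta_{k+1}\le qH$, and the claim follows by induction.

*Step 3: conclusion.* Throughout the run we have $\eta_k\le H$ and $v_k\ge a/H$. So the algorithm does not stop in this run, and by Lemma 1 (iv) the run is finite. It therefore ends with a serious step. Since $f$ is $L$-Lipschitz on $\bar B_{2r}(\bar x)$, (11) gives

$$f(x^{l+1})\le f(x^l)-\frac{m_La}{H}\le f(\bar x)+\frac{L\gamma-m_La}{H}<f(\bar x).\qquad\square$$

We now go through the possible outcomes of the algorithm. The first is covered by [9, Theorem 1], and we include a short proof for completeness.

**Theorem 1** *If Algorithm 1 stops, then the last serious iterate is stationary.*

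*Proof* If $v_k=0$, then $s_k=0$ by Lemma 1 (i), so $0\in\partial M_k(0)$. By (5), only cuts with $d_j=0$ are active at $0$. Their slopes belong to the convex set $\partial f(x^l)$. □

From here on, the algorithm is assumed not to stop.

**Theorem 2** *Let $f$ be locally Lipschitz, and assume (A1) and (A2). If there are finitely many serious steps, then the last serious iterate $\bar x$ satisfies (8). In particular, $\bar x$ is stationary if $f$ is semismooth at $\bar x$.*

*Proof* If (8) failed, Lemma 3 with $x^l=\bar x$ would produce another serious step. □

**Theorem 3** *Let $f$ be locally Lipschitz, and assume (A1) and (A2). Suppose that there are infinitely many serious steps, and let $\bar x$ be a point with*

$$\liminf_{l\to\infty}\,(1+\hat\eta^l)\,\|x^l-\bar x\|=0.\tag{15}$$

*Then $\bar x$ satisfies (8). Under rule (D), condition (15) holds at every accumulation point of $\{x^l\}$.*

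*Proof* By (15), $\bar x$ is an accumulation point of $\{x^l\}$. The values $f(x^l)$ decrease, so $f(x^l)\ge f(\bar x)$ for all $l$. If (8) failed, then (15) and Lemma 3 would give an index $l$ with $f(x^{l+1})<f(\bar x)$, a contradiction. The last assertion follows from $\hat\eta^l\le\eta_{\max}$. □

In what follows, a *limit point* is the last serious iterate if there is one, and otherwise an accumulation point of $\{x^l\}$. Remark 1 and Theorems 1–3 give a statement with no hypothesis on the generated sequences.

**Corollary 1** *Let $f$ be locally Lipschitz and semismooth, and let $\{x:f(x)\le f(x^1)\}$ be bounded. Apply Algorithm 1 with rule (D), with $\eta_k=\max\{\hat\eta_k,\omega\}+\omega$, and with $\mu_k$ in a compact subinterval of $(0,\infty)$. Then, for every subgradient oracle, limit points exist and all of them are stationary.*

**Remark 2** Theorems 2 and 3 contain [9, Theorems 2 and 3], read with the standing assumptions of that paper. Suppose that (A1) holds, no cut is deleted, $\eta_k\le\bar\eta$ and $\mu_k\le\bar\mu$. Then (A2) holds with $\eta_0=\bar\eta$, and (15) holds at every accumulation point. For each $j$, the serious iterate $x^l$ that is current at any iteration $k\ge j$ satisfies

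$$f(y_j)-f(x^l)-\langle\xi_j,y_j-x^l\rangle\le\tfrac{\bar\eta}{2}\|y_j-x^l\|^2 .$$

The same inequality therefore holds with a limit point $\bar x$ in place of $x^l$. Hence $\rho(\bar x)=0$, and $\bar x$ is stationary. Monotonicity of $\mu_k$ is not needed.

**Remark 3** Theorems 2 and 3 remain true with limited memory. Write $-\mu_ks_k$ as a convex combination, with weights $\lambda_j$, of the slopes of at most $n+1$ cuts active at $s_k$. Suppose that a null step keeps these cuts, the cut of $x^l$ and the new cut. Suppose also that $\eta_k$ and $\mu_k$ are nondecreasing within each run, and that (A2) holds with $\hat\eta_k$ replaced by its maximum over the current run so far.

Only Lemma 1 (iv) needs a new proof, and the usual argument applies (compare [6,9]). Put $w_k=-v_k+\frac{\mu_k}{2}\|s_k\|^2\le0$. Averaging the retained active cuts gives

$$M_{k+1}(d)\ge-v_k-\mu_k\langle s_k,d-s_k\rangle+(\eta_{k+1}-\eta_k)\sum_j\lambda_j\big(\langle d_j,d\rangle-\tfrac12\|d_j\|^2\big).$$

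Taking $d=s_{k+1}$ and using (A1), we find a constant $C$ with

$$w_{k+1}\ge w_k+\tfrac{\mu_k}{2}\|s_{k+1}-s_k\|^2-C(\eta_{k+1}-\eta_k).$$

In an infinite run with bounded $\eta_k$, summation gives $s_{k+1}-s_k\to0$. Lemma 1 (iii) still holds for consecutive iterations. Thus $v_{k+1}\le m_Lv_k+o(1)$, and $v_k\to0$.

The last theorem makes no assumption on the defect and does not use (A2) or (D). Instead it limits the growth of the parameters.

**Theorem 4** *Let $f$ be locally Lipschitz, and assume (A1). Suppose that, for some $\theta\in(0,1]$ and some nondecreasing sequence $\{H_k\}$,*

$$\eta_k\le H_k,\qquad\theta H_k\le\mu_k\le H_k,\qquad\eta_k-\hat\eta_k\ge\theta\eta_k,\qquad\sum_k\frac1{H_k}=\infty .\tag{16}$$

*Then every limit point of Algorithm 1 is stationary.*

*Proof* Suppose that a limit point $\bar x$ is not stationary, and take $\sigma$, $r$ and $A$ as in Lemma 2. By Lemma 1 (i), at all iterations,

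$$\|s_k\|\le\frac{G}{\theta H_k},\qquad v_k\le\frac{G^2}{\theta H_k}.\tag{17}$$

Since $\eta_k\ge\omega$, (16) gives $(\eta_k+A)^2/(\eta_k-\hat\eta_k)\le(1+A/\omega)^2H_k/\theta$. By (10), there is $c>0$ such that

$$v_k\ge c/H_k\qquad\text{whenever }x^l\in\bar B_r(\bar x).\tag{18}$$

With $c':=m_Lc\theta/G$, a serious step taken at iteration $k$ from a point of this ball therefore satisfies

$$f(x^l)-f(x^{l+1})\ge\frac{m_Lc}{H_k}\ge c'\|x^{l+1}-x^l\|.\tag{19}$$

We first show, by an argument like that of [11], that the serious iterates eventually stay in $\bar B_r(\bar x)$. This is clear if there are finitely many. Otherwise choose $l_0$ with $\|x^{l_0}-\bar x\|\le r/2$ and $f(x^{l_0})-f(\bar x)\le c'r/2$. By (19) and induction, all $l\ge l_0$ satisfy

$$\|x^l-x^{l_0}\|\le\frac{f(x^{l_0})-f(x^l)}{c'}\le\frac r2.$$

Thus (18) holds for all $k$ from some $k_0$ on. By (19), the sum of $1/H_k$ over the serious steps is finite.

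Divide the iterations $k\ge k_0$ into blocks. Two iterations belong to the same block if they lie in the same run and their values $H_k$ lie in the same interval $[2^p,2^{p+1})$, $p\in\mathbb Z$. If $i<k$ belong to one block, then $\eta_k\|s_i\|\le2G/\theta$ by (17). Lemma 1 (iii) and (18) give

$$\frac{(1-m_L)c}{2^{p+1}}\le(1-m_L)v_k\le m_L|v_k-v_i|+G\Big(1+\frac2\theta\Big)\|s_k-s_i\| .$$

Hence the points $2^p(s_k,v_k)$ of a block are separated by a fixed positive distance. By (17) they lie in a fixed bounded subset of $\mathbb R^{n+1}$. So every block has at most $N$ elements, with $N$ independent of the block, and it contributes at most $N2^{-p}$ to $\sum_k1/H_k$.

A block ends either with a serious step $k$, for which $2^{-p}\le2/H_k$, or with the last iteration for which $H_k<2^{p+1}$. The second case occurs at most once for each $p$, and the integers $p$ that occur are bounded below. Therefore $\sum_k1/H_k<\infty$, contrary to (16). □

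If $\eta_k$ is bounded and $\mu_k$ lies in a compact subinterval of $(0,\infty)$, then (16) holds with a constant $H_k$. In general, the choice $\eta_k=2\hat\eta_k+2\omega$ and $\mu_k=H_k=\max_{i\le k}\eta_i$ satisfies the first three conditions in (16). The fourth then holds, for instance, whenever $\hat\eta_k=O(k\log k)$.

The fourth condition cannot be weakened. Let $H_k\ge2\omega$ and $\sum_k1/H_k<\infty$, and take $f(x)=|x|$, $\eta_k=2\omega$ and $\mu_k=H_k$. Then $|s_k|\le1/H_k$, so the iterates stay away from $0$ if $x^1>\sum_k1/H_k$.

## 3 Examples

We report no numerical experiments. The three examples below are exact, and each has one variable and bounded level sets. The first shows that Corollary 1 is false if all cuts are kept, even for a piecewise linear function.

**Example 1** Let $0<\alpha<m_L$ and

$$f(x)=\max\{-x-1,\ \min\{2\alpha x,\alpha x\},\ x-1+\alpha\}.$$

Then $f(x)=\alpha x$ on $[0,1]$, $\partial f(0)=[\alpha,2\alpha]$ and $\partial f(1)=[\alpha,1]$. No point of $[0,1]$ is stationary.

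Start at $y_1=1$ with $\xi_1=1$ and $\mu_1=1$, and keep all cuts. The first trial point is $y_2=0$, with $v_1=1$. The step is null because $0>\alpha-m_L$. Let the oracle return $\xi_2=2\alpha$.

At any serious iterate $x\in(0,1]$ we have $e_2=-\alpha x$, so $\eta_kx>2\alpha$ for $k\ge2$. The cut of $y_2$ is

$$d\mapsto(\eta_kx-2\alpha)(-d-x/2),$$

which is nonnegative for $d\le-x/2$. The cut of $x$ is nonnegative for $d\ge0$. By Theorem 1 the algorithm does not stop, so $M_k(s_k)<0$ and hence $-x/2<s_k<0$. All iterates therefore remain in $[0,1]$. No limit point is stationary, whatever admissible parameters are used after the first iteration.

Suppose now that (A2) holds. As $f$ is semismooth, Theorem 2 shows that there are infinitely many serious steps. Only $e_2$ is negative, so $\hat\eta^l=2\alpha/x^l$ for $l\ge2$. If the decreasing sequence $\{x^l\}$ had a positive limit, Theorem 3 would make that limit stationary. Hence $x^l\to0$ and $(1+\hat\eta^l)|x^l|\to2\alpha$. Since $\alpha$ can be arbitrarily small, the value $0$ in (15) cannot be replaced by any universal positive threshold.

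The second example shows that the defect cannot be removed from (8). In particular, Clarke regularity cannot take the place of semismoothness.

**Example 2** Fix any deterministic rule for choosing $\mu_k>0$ and $\eta_k$ subject to (3), and let $0<\alpha<\min\{m_L,1/2\}$. Start at $0$, with value $0$ and subgradient $1$. Answer each query at a point $-t<0$ with the value $-\alpha t$ and the subgradient $1$.

We claim that all steps are null and that the trial points are $-t_1,-t_2,\dots$, with $0<t_{k+1}<t_k/2$. The first step has $t_1=v_1=1/\mu_1$ and is null, since $\alpha<m_L$. At a later iteration, each earlier point $-t_i$ has linearization error $-(1-\alpha)t_i$. So $\eta_kt_i>2(1-\alpha)>1$, and its cut

$$d\mapsto(1-\alpha)t_i-\tfrac{\eta_k}{2}t_i^2+(1-\eta_kt_i)d$$

has negative slope. Near $0$ the model equals the cut $d\mapsto d$ of the origin, so $s_k=-t$ with $t>0$. Since $\mu_kt\in\partial M_k(s_k)$ is positive, the cut of the origin is active at $s_k$, and $v_k=t$. The step is therefore null. The cut of $-t_i$ is at most $-t$ at $s_k$, which gives $t\le t_i/2-(1-\alpha)/\eta_k<t_i/2$. This proves the claim.

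Choose smooth functions $\varphi_k$, supported in the disjoint intervals $|x+t_k|\le t_k/(4k)$, with

$$\varphi_k(-t_k)=0,\qquad\varphi_k'(-t_k)=1-\alpha,\qquad-\frac{\alpha}{2k}\le\varphi_k'\le1-\alpha .$$

For $\varphi_k'$ one can take a narrow positive peak with a shallow negative part on each side. Define

$$f(x)=\begin{cases}x,&x\ge0,\\ \alpha x+\sum_k\varphi_k(x)+[-x-2t_1]_+^2,&x<0.\end{cases}$$

This function is locally Lipschitz, coercive and $C^1$ away from $0$, and it agrees with all the answers. Moreover $\partial f(0)=[\alpha,1]$, $f'(0;1)=1$ and $f'(0;-1)=-\alpha$. Thus $f$ is Clarke regular everywhere. Nevertheless the algorithm stays at the nonstationary point $0$, where $\rho(0)=1-\alpha$. Rule (D) plays no role, because there is no serious step.

The last example shows that Corollary 1 applies to cases in which the boundedness assumption of [6–9] is false.

**Example 3** Let $f(x)=2|x|-\min\{|x|,1\}^{3/2}$. This function is semialgebraic, lower-$C^1$ near $0$, and satisfies $f(x)\ge|x|$. Start at its minimizer $0$ with $\xi_1=2$, $\mu_k=1$ and $\eta_k=\max\{\hat\eta_k,\omega\}+\omega$.

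Every step is null. By (5) the model has slope $2$ near $0$, so $s_k\ne0$ and the algorithm never stops. A bundle point with $0<|y_j|<1$ has $e_j=-\frac12|y_j|^{3/2}$, which forces $\hat\eta_k\ge|y_j|^{-1/2}$. If the nondecreasing sequence $\{\eta_k\}$ were bounded, Lemma 1 (i) and (iv) would give $y_k\to0$, and then $\hat\eta_k\to\infty$. Hence $\eta_k\to\infty$.

All results in this paper are asymptotic and assume exact oracle information. We do not know whether the dependence on $\rho(\bar x)$ in (8) is optimal when the defect is small but positive.
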